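# Stochastic Steepest Descent versus Sketch & Project: Lower Bounds & Nearly Matching Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Stochastic Steepest Descent* (SSD) method of Morshed, Ahmad and Noor-E-Alam replaces the projection in the *Sketch & Project* (SP) method by one exact line search on the sampled equations. Its known bound is never better than that of SP, which needs $\Theta(\lambda^{-1}\log(1/\epsilon))$ iterations when the smallest eigenvalue $\lambda$ of the mean projector is small. We determine, up to logarithmic factors, how far this can be improved on individual systems. We assume uniform sampling, unit relaxation and no momentum, and measure the mean-square error from the worst starting point.

On every system with $q$ sketches and $0<\lambda<1$, SSD needs $\Omega(\lambda^{-1}+\log(1/\epsilon)/\log q)$ iterations. We construct systems in 11 unknowns, with $\lambda\to0$ and a suitably chosen ill-conditioned metric, on which it needs only $O(\lambda^{-1}+\log^3(1/\lambda)\log(1/\epsilon))$. Hence the largest possible speed-up of SSD over SP at accuracy $\epsilon$ is $\Theta(\log(1/\epsilon))$. If the dimension may grow, the gain in asymptotic rate is unbounded even when the two metrics of SSD are arbitrarily close. For a fixed dimension and bounded condition numbers of the sketched problems, the gain stays bounded as $\lambda\to0$.

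## 1 Introduction

We consider a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$
with a unique solution $x^*$. Randomized projection methods solve (1) by repeatedly enforcing a few sampled equations. The *Sketch & Project* (SP) framework of Gower and Richtárik (2015) contains most of them, including the *Randomized Kaczmarz* method (Strohmer and Vershynin, 2009) and its block versions. One spectral constant $\lambda$ determines the complexity of SP on every system.

Morshed, Ahmad and Noor-E-Alam (2020) extended SP to *Stochastic Steepest Descent* (SSD). The sampled loss is defined by one metric $B$, its gradient is taken in another metric $G$, and the step is found by exact line search. For $B=G$ the step is the SP projection. For $B\ne G$ it is an inexact projection, and from any given point it reduces the error by no more than the exact one. Their bound is accordingly best at $B=G$, which is also the setting of their experiments.

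This leaves open whether the second metric can ever reduce the number of iterations substantially. We show that it can. The line search makes the iteration nonlinear, and this allows SSD to turn the error towards a direction in which it is cheap to remove. The turning takes about $1/\lambda$ iterations, which no choice of $B$ can avoid. In our examples this cost is paid only once, whereas SP pays it for every digit of accuracy.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a nonzero matrix $T\succeq0$, $\sigma_T$ is the ratio of its largest to its smallest nonzero eigenvalue. All projectors are orthogonal. For an event $\mathcal A$, $\mathbb E[X;\mathcal A]$ means $\mathbb E[X\mathbf 1_{\mathcal A}]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute unless stated otherwise.

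### 1.2 Outline

Section 2 reviews earlier work and summarizes the results. Section 3 collects the tools, and Section 4 describes the main construction. Section 5 states the theorems, Section 6 discusses special cases, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries & Our Contributions

**Stochastic Steepest Descent.** An *instance* consists of system (1), matrices $G,B\succ0$, and a list of sketches $S_1,\dots,S_q$, in which repetitions are allowed. Put
$$r_k=G^{1/2}(x_k-x^*),\qquad T_i=G^{-1/2}A^TS_i\,(S_i^TAB^{-1}A^TS_i)^\dagger\, S_i^TAG^{-1/2}.$$
In these variables, SSD with uniform sampling is
$$r_{k+1}=r_k-d(T_{i_k},r_k),\qquad d(T,r)=\frac{r^TT^2r}{r^TT^3r}\,Tr,\tag{2}$$
where the $i_k$ are independent and uniform, and $d(T,r)=0$ if $Tr=0$.

Let $P_i$ be the projector onto $\mathbf{Range}(T_i)=\mathbf{Range}(G^{-1/2}A^TS_i)$. It does not depend on $B$. Define
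$$\Pi=\frac1q\sum_{i=1}^qP_i,\qquad \lambda=\lambda_{\min}(\Pi),\qquad \sigma=\max_i\sigma_{T_i}.$$
The error, iteration count and asymptotic rate are
$$\mathcal E(k)=\max_{\|r_0\|=1}\mathbb E\|r_k\|^2,\qquad K(\epsilon)=\min\{k:\mathcal E(k)\le\epsilon\},\qquad \rho=-\lim_{k\to\infty}\tfrac1k\log\mathcal E(k).$$
Morshed et al. (2020) prove $\mathcal E(k)\le(1-\lambda_1^+/\mu_2)^k$, where $\lambda_1^+=\lambda_{\min}(\frac1q\sum T_i)$ and $\mu_2=\max_i\|T_i\|$. Since $T_i\preceq\mu_2P_i$, we always have $\lambda_1^+/\mu_2\le\lambda$.

**Sketch & Project.** Replacing $B$ by $G$ gives $r_{k+1}=(I-P_{i_k})r_k$. We mark the corresponding quantities by the subscript SP. The identities $\mathbb Er_k=(I-\Pi)^kr_0$ and $\mathbb E\|r_{k+1}\|^2=\mathbb E\,r_k^T(I-\Pi)r_k$ (Gower and Richtárik, 2015) give
$$(1-\lambda)^{2k}\le\mathcal E_{\rm SP}(k)\le(1-\lambda)^k.\tag{3}$$
For $\lambda\le\frac12$ and $\epsilon\le\frac14$, it follows that $\lambda\le\rho_{\rm SP}\le4\lambda$ and $K_{\rm SP}(\epsilon)=\Theta(\lambda^{-1}\log(1/\epsilon))$.

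**Inexact and accelerated projections.** The closest earlier analysis is that of Loizou and Richtárik (2019). They treat inexactness as an error, and their rates are no better than the exact rate. Dereziński et al. (2025) show that accelerated block Kaczmarz tolerates inexact projections. Faster rates have been obtained with extrapolated steps (Necoara, 2019), with tuned relaxation for two blocks in cyclic order (Fält and Giselsson, 2017; Peng and Yin, 2024), and with Nesterov momentum (Gower et al., 2018). The factor guaranteed in the last work is at best $1-\sqrt\lambda$. We know of no earlier example in which the line search alone improves on (3) by an unbounded factor.

### 2.1 Summary of Our Contributions

**Lower bounds.** Theorems 4 and 5 limit the speed of SSD on every instance, for every $B$.

**Nearly matching examples.** Theorem 8 attains the first lower bound up to a polylogarithmic factor in its second term.

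**Small mismatch.** Theorem 10 shows that an unbounded gain does not require an ill-conditioned $B$.

| Method | Instances | Iterations $K(\epsilon)$ |
|---|---|---|
| SP | all | $\Theta(\lambda^{-1}\log(1/\epsilon))$ |
| SSD, earlier bound | all | $O((\mu_2/\lambda_1^+)\log(1/\epsilon))$, with $\mu_2/\lambda_1^+\ge\lambda^{-1}$ |
| SSD, Theorem 4 | all | $\Omega(\lambda^{-1}+\log(1/\epsilon)/\log q)$ |
| SSD, Theorem 8 | constructed | $O(\lambda^{-1}+\log^3(1/\lambda)\log(1/\epsilon))$ |

*Table 1: Complexity under uniform sampling, for $0<\lambda\le1/2$ and $\epsilon\le1/4$.*

**Borrowed ideas.** Moving energy from slow to fast modes is the mechanism of Miller's (1974) counterexample for parabolic equations. There the coefficients are prescribed in time for one solution, while here the method must do the steering itself, from every start. Holding a trajectory near a line by opposing pushes is the sliding mode of control theory (Utkin, 1977). Theorem 5 adapts the cone argument for inertial manifolds (Foias et al., 1988). Theorem 10 uses the gap between the spectrum and the numerical range of triangular Toeplitz matrices (see Trefethen and Embree, 2005).

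## 3 Technical Tools

**Assumptions.** Every instance is assumed to have nonzero matrices $T_i$ and $\lambda>0$. Arithmetic is exact. We also use (2) and $\mathcal E$ for arbitrary lists of positive semi-definite matrices.

**Lemma 1.** *Let $T\succeq0$ be nonzero, let $P$ project onto its range, and let $d=d(T,r)$.*

*(a) We have $d=Pd$ and*
$$\|r\|^2-\|r-d\|^2\ \ge\ \langle d,r\rangle\ \ge\ \max\{\|d\|^2,\ \|Pr\|^2/\sigma_T\}.$$

*(b) For any list, $\mathcal E$ is non-increasing and $\mathcal E(k+l)\le\mathcal E(k)\mathcal E(l)$. In particular, the limit $\rho$ exists in $[0,\infty]$.*

*(c) Positive rescaling of the matrices does not change the iteration. For fixed $k$, $\mathcal E(k)$ is continuous in the matrices as long as their ranks are fixed.*

The next lemma lets us design the matrices $T_i$ freely and then obtain them from a single metric.

**Lemma 2.** *Let $\bar T_1,\dots,\bar T_{q-1}$ be nonzero positive semi-definite matrices on $\mathbb R^{\bar n}$ with positive definite sum. Suppose each is a projector or has rank at most four, and put $\bar T_q=0$. Let $\bar P_i$ and $\bar{\mathcal E}$ refer to this list.*

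*For every $\nu>0$ there is an instance with $\bar n+3$ unknowns, $q$ row-block sketches, $G=I$ and $B=\operatorname{diag}(I,\nu^2I_3)$, for which $\lambda\le\lambda_{\min}(\frac1q\sum\bar P_i)$. As $\nu\to0$,*
$$\mathcal E(k)\to\max\{\bar{\mathcal E}(k),(1-1/q)^k\}\ \text{ for each }k,\qquad \sigma\to\max_{i<q}\sigma_{\bar T_i}.$$

**Cycles.** Our examples use coordinates $r=(y,z,z')$, where $z'$ may be absent. Each entry of the list is a *reset*, an *action*, or zero.

- There are one or two distinct resets. Up to scaling, they are projectors whose sum is the projector onto the $(z,z')$ coordinates. Each is drawn with probability at least $1/3$.
- The actions have total probability $p$, with $0<p\le1/100$. An action is *coupled* if its range is the row space of $[\,\delta\Gamma\ \ I\ \ 0\,]$ for some matrix $\Gamma$, where $\delta>0$ is a common parameter. Every other action has range orthogonal to the $z$ coordinates.

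We cut the sequence of draws into *cycles*. A cycle ends as soon as it contains an action and every reset has been drawn since its last action. The draws in different cycles are independent and identically distributed. After cycle $j$ the state has the form $(Y_j,0,0)$. Let $\ell$ be the number of actions in a cycle.

**Lemma 3.**

*(a) We have $\mathbb P(\ell=1)\ge1-6p$ and $\mathbb E[\ell^2e^\ell;\ell\ge2]\le Cp$. Given $\ell=1$, the action is uniform among the actions in the list.*

*(b) If a cycle starts at $(y,0,0)$ with $\|y\|=1$, the lengths of the changes in $y$ made by its coupled actions sum to at most $2\ell\delta^2\max\|\Gamma\|^2$.*

*(c) Suppose $D\ge1$, $0<\eta\le1$, and $\mathbb E\|Y_{j+1}\|^2\le De^{-\eta j}\|r_0\|^2$ for all $j\ge0$ and all $r_0$. Then $\mathcal E(k)\le CD\,e^{-p\eta k/216}$.*

## 4 Construction

Fix a large integer $J$ and put $\delta=2^{-J/3}$. Take $y\in\mathbb R^2$, $z\in\mathbb R^4$ and $z'\in\mathbb R^2$. The coordinate $y_1$ will be slow for SP. We write a unit vector as $y=(\cos\phi,\sin\phi)$ and regard $\phi$ modulo $\pi$.

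The *steering* matrices turn $y$ towards the $y_2$ axis and hold it there. The *drain* matrix reduces $y_2$, but its line search takes a substantial step only near that axis.

### 4.1 Steering Matrices

Let $M,N$ be symmetric $2\times2$ matrices with $I\preceq M\preceq3I$ and $N\succeq I$. Define
$$X=(M-N^{-1})^{1/2},\qquad \Gamma=\begin{pmatrix}M\\X\end{pmatrix},\qquad \Omega=\begin{pmatrix}M&X\\X&I\end{pmatrix}^{-1},$$
$$F=[\,\delta\Gamma\ \ I_4\ \ 0\,],\qquad T(M,N)=F^T\Omega F.$$
The Schur complement $M-X^2$ equals $N^{-1}$. Hence $\Omega\succ0$, its upper left block is $N$, and
$$\Omega\Gamma=\begin{pmatrix}I\\0\end{pmatrix},\qquad\Gamma^T\Omega\Gamma=M,\qquad\|\Gamma\|^2\le12.\tag{4}$$
We use
$$M_\pm=\begin{pmatrix}2&\mp1\\\mp1&2\end{pmatrix},\qquad M_0=\begin{pmatrix}3&0\\0&1\end{pmatrix},$$
and the matrices $N_j(\vartheta)$ defined on unit vectors by $y^TN_j(\vartheta)y=1+4^j\sin^2(\phi-\vartheta)$. With $\theta=2^{-j}$, the four matrices of *scale* $j$ are
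$$T(M_+,N_j(\theta)),\quad T(M_-,N_j(-\theta)),\quad T(M_-,N_j(\tfrac\pi2-\theta)),\quad T(M_+,N_j(\tfrac\pi2+\theta)).$$

### 4.2 Drain Matrix

Put $\mu=\delta^8$ and $\beta=\delta^{10}/\sqrt2$. The drain is $u_1u_1^T+\mu u_2u_2^T$, where the orthonormal vectors $u_1,u_2$ are defined by
$$\xi_1:=\langle u_1,r\rangle=\beta y_1+\sqrt{1-\beta^2}\,z_1',\qquad \xi_2:=\langle u_2,r\rangle=(y_2+z_2')/\sqrt2.$$

### 4.3 The List

The actions are:

- $\lceil J2^{-j/2}\rceil$ copies of each steering matrix of scale $j$, for $1\le j\le J$;
- $J$ copies of the steering matrix $T(M_0,I)$;
- $J$ copies of the drain.

Their number $R$ satisfies $6J\le R\le18J$. Let $c_*\le1$ be a small absolute constant, fixed in the proof of Theorem 8, and put $q=\lceil RJ/c_*\rceil$. Complete the list with one zero matrix and $q-R-1$ copies of a single reset, the projector onto $(z,z')$. Then $c_*/(2J)\le p\le c_*/J$.

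## 5 Convergence Theory

We begin with the bounds that hold on every instance.

**Theorem 4.** *For $k\le1/\lambda$ we have $\mathcal E(k)\ge(1-\sqrt{k\lambda})^2$. If $\lambda<1$, then also $\mathcal E(k)\ge q^{-k}$ for all $k$, and therefore*
$$K(\epsilon)\ge\max\Big\{\frac1{4\lambda},\ \frac{\log(1/\epsilon)}{\log q}\Big\}\qquad(0<\epsilon\le\tfrac14).$$

**Theorem 5.** *Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Pi$, and put $\lambda_{n+1}=\infty$. Let $j$ be the first index with $\lambda_{j+1}\ge16\sigma\lambda_j$, so that $\lambda_j\le(16\sigma)^{n-1}\lambda$. If $\lambda_j<1/8$, then*
$$\mathcal E(k)\ge(1-8\lambda_j)^k\qquad\text{for all }k.$$

**Remark.** For fixed $n$ and bounded $\sigma$, Theorem 5 shows that $\rho/\rho_{\rm SP}$ stays bounded as $\lambda\to0$. Theorems 8 and 10 show that neither restriction can be dropped.

**Technical results.** The next two lemmas concern the list of Section 4, for large $J$. They describe a cycle that starts at $(y,0,0)$ with $y=(\cos\phi,\sin\phi)$ and ends at $(Y,0,0)$.

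**Lemma 6.** *Applied at $(y,0,0)$, steering entry $i$ changes the angle by $\delta^2v_i(\phi)+O(\delta^4)$. Here $v_i=\pm\cos2\phi/(y^TNy)$ for $T(M_\pm,N)$, and $v_i=\sin2\phi$ for $T(M_0,I)$. The function $V=\frac1R\sum_iv_i$, summed over the steering entries, is odd. Moreover,*
$$V(\phi)\ge c\max\{\sqrt{s(\phi)},\,1/J\}\qquad\text{if }\ s(\phi):=\min\{\phi,\tfrac\pi2-\phi\}\ge2^{-J}.$$

**Lemma 7.**

*(a) For every sequence of draws with $Y\neq0$, the angle between the lines spanned by $y$ and $Y$ is at most $C\ell\delta^2$.*

*(b) If the only action is one drain step, that angle is at most $C(\delta^2\sqrt\Psi+\delta^8)$, and $\|Y\|^2\le1-\Psi/2$, where*
$$\Psi=\frac{\delta^4y_2^4}{y_1^2+\delta^4y_2^2}.$$

We can now state the main result.

**Theorem 8.** *There is a sequence of instances with $\lambda\to0$ such that*
$$K(\epsilon)\le C\Big(\frac1\lambda+\log^3\frac1\lambda\,\log\frac1\epsilon\Big)\quad\text{for all }0<\epsilon<1,\qquad \rho\ge\frac{c}{\log^3(1/\lambda)}.$$
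*Each instance has $n=11$, $G=I$, a diagonal $B$, and $\sigma\le2\lambda^{-4}$. It has $q\le C\log^2(1/\lambda)$ sketches, each selecting at most six rows.*

**Remark.** On these instances the bound of Morshed et al. (2020) gives a rate of at most order $\lambda$, and the true rate of SP is at most $4\lambda$. By Theorem 5, $\sigma$ must grow like a power of $1/\lambda$ in any such family of fixed dimension. The entry $\nu^2$ of $B$ comes from a continuity argument, and we do not estimate it.

**Corollary 9.** *For $0<\epsilon\le1/4$, with the supremum taken over all instances,*
$$c\log\frac1\epsilon\ \le\ \sup\frac{K_{\rm SP}(\epsilon)}{K(\epsilon)}\ \le\ 1+4\log\frac1\epsilon.$$

**Theorem 10.** *Fix any $\sigma_0>1$. The ratio $\rho/\rho_{\rm SP}$ is unbounded over instances, of arbitrary dimension, with $G=I\preceq B\preceq\sigma_0I$ and sketches that select one or two rows. These instances can be chosen with $\lambda$ arbitrarily small.*

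## 6 Special Cases Discussion

**Kaczmarz and coordinate descent.** If every sketch has rank one, then $d(T_i,r)=P_ir$. Under uniform sampling, SSD and SP then coincide. The block size two in Theorem 10 is therefore the smallest possible.

**Constant steps.** Suppose the line search is replaced by $r\mapsto(I-L_i)r$ with fixed matrices $0\preceq L_i\preceq2P_i$. This covers relaxed projections and all non-expansive constant steps on the same sketched losses. The mean of the $L_i$ has an eigenvalue in $[0,2\lambda]$. Starting at its eigenvector gives $\mathbb E\|r_k\|^2\ge\|\mathbb Er_k\|^2\ge(1-2\lambda)^{2k}$ for $\lambda\le1/2$. So the gains in Theorems 8 and 10 are due to the line search.

**Greedy sketching and relaxation.** The greedy rule of Morshed et al. (2020) chooses among $\tau$ uniformly sampled sketches, so each index has conditional probability at most $\tau/q$. For any rule with this property, and steps multiplied by $\omega\in(0,2)$, the proof of Theorem 4 gives
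$$K(1/4)\ge\frac{2-\omega}{4\omega\tau\lambda}.$$

## 7 Conclusions

The second metric in SSD cannot remove the initial cost of order $1/\lambda$. It can remove almost all dependence on $\lambda$ from the subsequent rate. Consequently, the best speed-up over exact projections at accuracy $\epsilon$ is of order $\log(1/\epsilon)$.

Our examples are designed for this purpose, and we make no claim about typical data or floating-point behavior. We leave open whether the factor $\log^3(1/\lambda)$ can be removed, and whether the exponential dependence on $n$ in Theorem 5 is attained for fixed $\sigma$.

## Appendix

We use two standard probabilistic facts.

- **Chernoff bound.** A binomial variable with mean $a$ is at most $a/2$ with probability at most $e^{-a/8}$.
- **Uniform law of large numbers** (Jennrich, 1969). Suppose a random function is continuous on a compact subset of Euclidean space and its supremum norm is integrable. Then the means of independent copies converge uniformly to its expectation, almost surely.

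## A Proofs

**Proof (Lemma 1).** Write $d=\alpha Tr$. As in Morshed et al. (2020), Cauchy–Schwarz gives $(r^TT^2r)^2\le(r^TTr)(r^TT^3r)$, which is $\|d\|^2\le\langle d,r\rangle$. Also $\alpha\ge1/\|T\|$, so $\langle d,r\rangle\ge\|Pr\|^2/\sigma_T$. Expanding $\|r-d\|^2$ completes (a).

Part (b) follows from (a), the Markov property, and the homogeneity of $d$ in $r$.

Scale invariance is clear from (2). The map $d$ is continuous where $Tr\ne0$. Moreover, $\|d\|$ is at most $\|Tr\|$ divided by the smallest nonzero eigenvalue of $T$. This gives continuity at the remaining points when the rank is fixed. Compactness of the unit sphere now gives (c). ∎

**Proof (Lemma 2).** For $i<q$, write $\bar T_i/\|\bar T_i\|=U_i^TD_iU_i$, where $U_i$ has orthonormal rows and $0\prec D_i\preceq I$ is diagonal. The matrix $D_i^{-1}-I\succeq0$ has rank at most three. So it equals $X_iX_i^T$ for some $X_i$ with three columns.

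Stack the blocks
$$A_i=[\,U_i\ \ \nu X_i\,]\quad(i<q),\qquad A_q=[\,0\ \ I_3\,]$$
into $A$, and let $S_i$ select block $i$. The blocks have no common nonzero null vector, so $\lambda>0$. For $i<q$ we have $A_iB^{-1}A_i^T=D_i^{-1}$, and hence $T_i=A_i^TD_iA_i$. As $\nu\to0$, this tends to $\operatorname{diag}(\bar T_i/\|\bar T_i\|,0)$ with constant rank. The matrix $T_q$ is a multiple of the projector onto the last three coordinates.

In the limit the two groups of coordinates decouple. The first follows the given list, and the second is annihilated at the first draw of $q$. Lemma 1(c) gives the limit of $\mathcal E(k)$, and the limit of $\sigma$ follows from the constancy of the ranks. Finally, $A_iA_i^T\succeq I$ gives $\|P_i(v,0)\|\le\|\bar P_iv\|$ for all $v$, which bounds $\lambda$. ∎

**Proof (Lemma 3).** (a) After an action, the probability that another action precedes a given reset is at most $3p$. Thus $\mathbb P(\ell>j)\le(6p)^j$. Since $6pe<1/5$, summation gives the moment bound. The identities of the actions are independent of the times at which actions occur.

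(b) A coupled step has the form $d=(\delta\Gamma^Te,e,0)$. Throughout the cycle $\|y\|\le\|r\|\le1$. With $g=\max\|\Gamma\|$, Lemma 1(a) gives $\|e\|^2\le\langle e,z\rangle+\delta g\|e\|$. Hence
$$\|z-e\|^2\le\|z\|^2-\|e\|^2+2\delta g\|e\|\le\|z\|^2-\tfrac12\|e\|^2+2\delta^2g^2.$$
Other steps do not increase $\|z\|$, and initially $z=0$. Therefore $\sum\|e\|^2\le4\ell\delta^2g^2$. Cauchy–Schwarz gives $\sum\delta g\|e\|\le2\ell\delta^2g^2$.

(c) Divide time into windows of three draws. With probability at least $p/9$, a window consists of an action followed by two resets that cover all of $(z,z')$. Such a window contains the end of a cycle.

Put $a=\lfloor k/3\rfloor p/9$. Except with probability $e^{-a/8}$, at least $\lfloor a/2\rfloor+1$ cycles end by time $k$. Since $\|r_k\|$ is non-increasing,
$$\mathcal E(k)\le De^{-\eta\lfloor a/2\rfloor}+e^{-a/8}\le CDe^{-p\eta k/216}.\qquad∎$$

**Proof (Theorem 4).** We allow the parameters $\omega,\tau$ of Section 6; the theorem is the case $\omega=\tau=1$. Start at a unit eigenvector $v$ of $\Pi$ for $\lambda$, and write $d_l=d(T_{i_l},r_l)$. Lemma 1(a) gives $\omega(2-\omega)\sum_l\|d_l\|^2\le1$. Therefore
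$$1-\langle v,r_k\rangle=\omega\sum_{l<k}\langle P_{i_l}v,d_l\rangle\le\Big(\frac{\omega}{2-\omega}\sum_{l<k}\|P_{i_l}v\|^2\Big)^{1/2}.$$
Since $\mathbb E\|P_{i_l}v\|^2\le\tau\lambda$, Jensen's inequality yields
$$\sqrt{\mathcal E(k)}\ge\mathbb E\langle v,r_k\rangle\ge1-\sqrt{\omega\tau\lambda k/(2-\omega)}.$$

If $\lambda<1$, some $P_i$ has a unit null vector. Starting there, the iterate does not move if the first $k$ draws all equal $i$. Under uniform sampling this has probability $q^{-k}$. ∎

**Proof (Theorem 5).** Let $Q$ project onto the first $j$ eigenvectors of $\Pi$, and put
$$\Phi(r)=2\|Qr\|^2-\|r\|^2=\|Qr\|^2-\|(I-Q)r\|^2.$$
For $d=d(T_i,r)$ we have $4\langle d,Qr\rangle\le\frac12\|d\|^2+8\|P_iQr\|^2$. Together with Lemma 1(a), this gives
$$\Phi(r-d)\ge\Phi(r)-4\langle d,Qr\rangle+\langle d,r\rangle\ge\Phi(r)+\frac{\|P_ir\|^2}{2\sigma}-8\|P_iQr\|^2.$$
Average over $i$. By the choice of $j$, the result is at least
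$$\Phi(r)+8\lambda_j\|(I-Q)r\|^2-8\lambda_j\|Qr\|^2=(1-8\lambda_j)\Phi(r).$$
Start at a unit vector in the range of $Q$, iterate, and use $\|r\|^2\ge\Phi(r)$. ∎

**Proof (Lemma 6).** Let $T=T(M,N)$ and $r=(y,0,0)$. By (4), the $y$ part of $Tr$ is $\delta^2My$ and its $z$ part is $\delta(y,0)$. Thus
$$r^TT^2r=\delta^2(1+\delta^2\|My\|^2),\qquad r^TT^3r=\delta^2\big(y^TNy+2\delta^2y^TMy+\delta^4y^TM^3y\big).$$
Since $y^TNy\ge1$, the step changes $y$ by
$$\Delta y=-\delta^2\frac{My}{y^TNy}+O(\delta^4),$$
uniformly in $N$. The angle changes by $y_1\Delta y_2-y_2\Delta y_1+O(\delta^4)$. Substituting $M_\pm$ and $M_0$ gives the stated $v_i$.

Fix a scale $j$, put $\theta=2^{-j}$ and $L=1/\theta$, and let
$$D(\phi)=\big(1+L^2\sin^2(\phi-\theta)\big)\big(1+L^2\sin^2(\phi+\theta)\big).$$
Expanding gives
$$D(\phi)=1+L^2(1-\cos2\theta\cos2\phi)+\tfrac14L^4(\cos2\theta-\cos2\phi)^2,$$
so $D(\frac\pi2-\phi)-D(\phi)=L^2(L^2+2)\cos2\theta\cos2\phi$. The four functions $v_i$ of scale $j$ therefore sum to
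$$\begin{aligned}V_j(\phi)&=L^2\sin2\theta\,\sin2\phi\,\cos2\phi\,\Big(\frac1{D(\phi)}-\frac1{D(\frac\pi2-\phi)}\Big)\\&=\frac{L^4(L^2+2)\sin2\theta\cos2\theta\,\sin2\phi\cos^22\phi}{D(\phi)\,D(\frac\pi2-\phi)}.\end{aligned}$$
This function is odd, non-negative on $[0,\frac\pi2]$, and symmetric about $\frac\pi4$.

For $\phi\in[\theta/2,\theta]$ we have $D(\phi)\le7$ and $D(\frac\pi2-\phi)\le4L^4$, while the numerator is at least $cL^4$. Hence $V_j(\phi)\ge c$ whenever $s(\phi)\in[2^{-j-1},2^{-j}]$. The weight of $V_j$ in $V$ is at least $\frac1{18}\max\{2^{-j/2},1/J\}$. This proves the bound for $2^{-J}\le s(\phi)\le\frac12$. For $s(\phi)\ge\frac12$, the term $(J/R)\sin2\phi$ suffices. ∎

**Proof (Lemma 7).** A drain step maps $(\xi_1,\xi_2)$ to $((1-\alpha)\xi_1,(1-\mu\alpha)\xi_2)$, where
$$\alpha=\frac{\xi_1^2+\mu^2\xi_2^2}{\xi_1^2+\mu^3\xi_2^2}\in[1,1/\mu].$$
If $\xi_1=\xi_2=0$, take $\alpha=1$. The step preserves the two linear forms $y_2-z_2'$ and $y_1-\beta z_1'/\sqrt{1-\beta^2}$. Steering steps leave $z'$ fixed. By Lemma 3(b) and (4), they move $y$ a total distance of at most $24\ell\delta^2$. No reset occurs between the actions of a cycle, because there is only one distinct reset.

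From now on $y_1,y_2$ denote the initial values. Tracking the two preserved forms and $\xi_2$, and using $|z_1'|\le1$, we obtain
$$Y=(y_1,(1-t)y_2)+e,\qquad t=\tfrac12\Big(1-\prod(1-\mu\alpha)\Big),\qquad\|e\|\le C\ell\delta^2.\tag{5}$$
The product is over the drain steps. Since $0\le t\le\frac12$, the angle between the two lines is at most $C(t|y_1y_2|+\|e\|)$.

(a) It remains to show that $t|y_1y_2|\le C\ell\delta^2$. This is immediate unless
$$\min\{|y_1|,|y_2|\}>2000\,\ell\delta^2,\tag{6}$$
so assume (6). Let $w=\xi_1/(\mu\xi_2)$. Its initial value is $w_0=\delta^2y_1/y_2$, with $0<|w_0|\le1$. A drain step has $\alpha=(w^2+1)/(w^2+\mu)$ and sends $w$ to $-1/w$. This is the classical two-dimensional zigzag (see Akaike, 1959).

We claim that, until the final reset,
$$\big|\log|w|\big|\le\big|\log|w_0|\big|+\log2,\qquad|\xi_2|\ge|y_2|/(2\sqrt2).\tag{7}$$
While (7) holds, we have $|w|\ge|w_0|/2$ and $|\xi_1|\ge\beta|y_1|/4$. The two kinds of action then behave as follows.

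- A steering step $\Delta y$ changes $\xi_1$ and $\xi_2$ by relative amounts of at most $4\|\Delta y\|/|y_1|$ and $2\|\Delta y\|/|y_2|$. By (6), these amounts sum to at most $0.072$ over the cycle.
- A drain step preserves $|\log|w||$. It changes $\xi_2$ by the relative amount $\mu\alpha\le\mu(1+w^{-2})\le5\mu/w_0^2\le5\delta^4/y_1^2$. By (6), these amounts sum to less than $0.01$.

Since $|\log(1+x)|\le2|x|$ for $|x|\le\frac12$, neither $|\log|w||$ nor $\log|\xi_2|$ changes by more than $0.17<\log2$ in total. This proves (7) by induction. Consequently $t\le5\ell\delta^4/y_1^2$, and (6) gives $t|y_1y_2|\le\delta^2$.

(b) For a single drain step, (5) holds with $t=\mu\alpha/2$ and $\|e\|\le\beta$. Substituting $\xi_1=\beta y_1$ and $\xi_2=y_2/\sqrt2$ gives
$$\chi\le\mu\alpha\le\chi+\mu,\qquad\text{where }\ \chi=\frac{\delta^4y_2^2}{y_1^2+\delta^4y_2^2}.$$
We have $\Psi=\chi y_2^2$ and $\sqrt\chi\,|y_1|\le\delta^2$. Thus $\chi|y_1y_2|\le\delta^2\sqrt\Psi$, which bounds the angle. By Lemma 1(a), the squared norm falls by at least $\langle d,r\rangle\ge\mu\alpha\xi_2^2\ge\Psi/2$. ∎

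**Proof (Theorem 8).** We first analyze the list of Section 4. Throughout, $J$ is sufficiently large.

*Step 1: a Lyapunov function.* Put $\eta=c_*/J^2$. On $[0,\frac\pi2]$ define
$$W(\phi)=\min\{s(\phi)^{-1/2},J\},\qquad h(\phi)=\frac\eta{\delta^2}\int_\phi^{\pi/2}W(t)\,dt.$$
Extend $h$ to an even, $\pi$-periodic function. Then $0\le h\le4\eta/\delta^2$, and $h$ is $(\eta J/\delta^2)$-Lipschitz. The function $W$ is $J^3$-Lipschitz. Let $\mathcal V(y)=\|y\|^2e^{h(\phi)}$, with $\mathcal V(0)=0$. We show that one cycle satisfies
$$\mathbb E\,\mathcal V(Y)\le(1-c\eta)\,\mathcal V(y).\tag{8}$$

By homogeneity, take $\|y\|=1$. Let $\Delta h$ be the change of $h$ over the cycle, with $\Delta h=0$ if $Y=0$. Lemma 7(a) gives $|\Delta h|\le C\eta J\ell\le\ell$. Hence
$$e^{\Delta h}\le1+\Delta h+C\eta^2J^2\ell^2e^\ell.$$
We always have $\|Y\|\le1$. With probability at least $1/36$, the only action is one drain step. In that event $\|Y\|^2\le1-\Psi/2$ and $e^{\Delta h}\ge e^{-1}$. Using Lemma 3(a), we get
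$$\frac{\mathbb E\,\mathcal V(Y)}{\mathcal V(y)}\le1+\mathbb E\Delta h+C\eta^2J^2-c\Psi.$$

Cycles with $\ell\ge2$ contribute at most $C\eta Jp$ to $\mathbb E\Delta h$. By Lemma 7(b), single drain steps contribute at most $C\eta J(\sqrt\Psi+\delta^6)$. We absorb the square root using $C\eta J\sqrt\Psi\le\frac c2\Psi+C'\eta^2J^2$. Let $\Sigma$ be the contribution of cycles whose only action is a steering step. Then
$$\frac{\mathbb E\,\mathcal V(Y)}{\mathcal V(y)}\le1+(\Sigma-c\Psi)+C\eta\,(\eta J^2+pJ+J\delta^6).\tag{9}$$

*Step 2: the drift.* We show that $\Sigma-c\Psi\le-c'\eta$ for an absolute constant $c'>0$. Since $h$ is even and $V$ is odd, negative angles are treated in the same way as positive ones. So take $0\le\phi\le\frac\pi2$. A single steering step changes the angle by some $\Delta$ with $|\Delta|\le2\delta^2$.

*Case 1: $\phi\ge\frac\pi2-2\delta^2$.* Here $|y_1|\le2\delta^2$, so $\Psi\ge1/6$. On the other hand $\Sigma\le2\eta J$, which tends to zero.

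*Case 2: $\delta^3\le\phi<\frac\pi2-2\delta^2$.* The step does not cross $\frac\pi2$, and
$$h(\phi+\Delta)-h(\phi)\le\frac\eta{\delta^2}\big(-W(\phi)\Delta+J^3\Delta^2\big).$$
This remains true if the step crosses $0$. Indeed, for negative arguments $h$ lies below the extension of $h|_{[0,\pi/2]}$ with derivative $-\eta\delta^{-2}W(|t|)$. Since $\delta^3=2^{-J}$, Lemma 6 gives $W(\phi)V(\phi)\ge c$. Therefore $\Sigma\le-c\eta+C\eta J^3\delta^2\le-c'\eta$.

*Case 3: $0\le\phi<\delta^3$.* For $|t|\le J^{-2}$ we have $h(t)=h(0)-\eta J|t|/\delta^2$. Thus every steering step has
$$\Delta h\le-\eta J\delta^{-2}(|\Delta|-2\delta^3).$$
The matrices of scale 1 have $y^TNy\le5$, so they give $|\Delta|\ge\delta^2/6$. They form a constant fraction of the actions. Hence $\Sigma\le-c\eta J+2\eta J\delta\le-c'\eta$.

None of these constants depends on $c_*$. The last term of (9) is at most $C\eta(2c_*+J\delta^6)$. Fixing $c_*$ small enough proves (8).

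*Step 3: an instance.* Iterating (8), and using $\|Y_1\|\le\|r_0\|$, gives
$$\mathbb E\|Y_{j+1}\|^2\le e^{4\eta/\delta^2}e^{-c\eta j}\|r_0\|^2.$$
By Lemma 3(c), the list satisfies $\bar{\mathcal E}(k)\le C\exp(4\eta/\delta^2-cp\eta k)$. Take $k_0=\lceil C_0/(p\delta^2)\rceil$ for a large absolute constant $C_0$. Since $\eta/\delta^2\to\infty$ and $k_0/q\ge C_0/(18J\delta^2)$, we have
$$\max\{\bar{\mathcal E}(k_0),(1-1/q)^{k_0}\}\le e^{-2\eta/\delta^2}.$$

The reset and any steering matrix have no common nonzero null vector, so Lemma 2 applies with $\bar n=8$. For small $\nu$ it gives an instance with $n=11$ and $\mathcal E(k_0)\le e^{-\eta/\delta^2}$. Its blocks have at most six rows. Lemma 1(b) now yields
$$K(\epsilon)\le k_0\Big\lceil\frac{\delta^2}\eta\log\frac1\epsilon\Big\rceil\le C\Big(\frac J{\delta^2}+J^3\log\frac1\epsilon\Big),\qquad\rho\ge\frac{\eta}{\delta^2k_0}\ge\frac c{J^3}.\tag{10}$$

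*Step 4: the parameters.* Let $v$ be the unit vector along $y_1$. For a steering matrix, $FF^T\succeq I$ gives $\|\bar P_iv\|^2\le\|Fv\|^2\le12\delta^2$. For the drain this quantity is $\beta^2$, and for the other entries it is zero. So $\lambda\le12p\delta^2\le12\delta^2/J$.

It follows that $J/\delta^2\le12/\lambda$ and $J\le C\log(1/\lambda)$. This turns (10) into the stated bounds, and gives $q\le CJ^2\le C\log^2(1/\lambda)$.

Finally, the drain has $\sigma_T=\delta^{-8}$. For a steering matrix, $\|\Omega^{-1}\|\le C$, and block inversion gives $\|\Omega\|\le C\|N\|$. Hence $\sigma_T\le C4^J=C\delta^{-6}$. For small $\nu$ we obtain $\sigma\le2\delta^{-8}\le2\lambda^{-4}$. ∎

**Proof (Corollary 9).** By (3), $K_{\rm SP}(\epsilon)\le1+\lambda^{-1}\log(1/\epsilon)$. By Theorem 4, $K(\epsilon)\ge\max\{1,1/(4\lambda)\}$. This gives the upper bound.

For the lower bound, choose an instance of Theorem 8 with $\log^3(1/\lambda)\log(1/\epsilon)\le1/\lambda$. Then $K(\epsilon)\le C/\lambda$, whereas (3) gives $K_{\rm SP}(\epsilon)\ge\log(1/\epsilon)/(4\lambda)$. ∎

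**Proof (Theorem 10).** We make the mean step approximate a non-symmetric linear map whose eigenvalues equal one and whose symmetric part is nearly singular.

*Step 1: a planar map with circulation.* Put
$$\Omega=\begin{pmatrix}1&0\\0&\sigma_0\end{pmatrix},\qquad L=\Omega^{-1/2}\begin{pmatrix}1&2\\1&-2\end{pmatrix},\qquad\psi(\zeta)=L^Td(\Omega,L\zeta).$$
Then $\psi(\zeta)=\alpha(\zeta)(2\zeta_1,8\zeta_2)$, where
$$\alpha(\zeta)=\frac{(\zeta_1+2\zeta_2)^2+\sigma_0(\zeta_1-2\zeta_2)^2}{(\zeta_1+2\zeta_2)^2+\sigma_0^2(\zeta_1-2\zeta_2)^2}.$$
With $\bar\alpha=(1+\sigma_0)/(1+\sigma_0^2)$, the difference $\alpha(\zeta)-\bar\alpha$ has the sign of $\zeta_1\zeta_2$. For a standard Gaussian $\zeta$, we therefore have
$$a_1:=\mathbb E\langle\zeta,\psi\rangle>0,\qquad a_2:=\mathbb E[\zeta_1\psi_2-\zeta_2\psi_1]=6\,\mathbb E[(\alpha-\bar\alpha)\zeta_1\zeta_2]>0.$$

*Step 2: a triangular matrix.* Fix $0<s<1$ with $\tan(\pi s/2)\le a_2/a_1$. Let $U$ be the lower shift matrix of order $n_0$, and define $\Theta=(I-U)^s$ by the binomial series. This real triangular matrix has all eigenvalues equal to one. For complex vectors $u$,
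$$u^*\Theta u=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{\mathrm it})^s\,\Big|\sum_ju_je^{\mathrm ijt}\Big|^2dt.\tag{11}$$
Write $\Theta=a_1\Theta_1+a_2\Theta_2$, with $\Theta_1$ symmetric and $\Theta_2$ skew-symmetric.

The symbol $(1-e^{\mathrm it})^s$ has argument at most $\pi s/2$ in absolute value, and vanishes only at $t=0$. Hence $\Theta_1\succ0$ and $|u^*\Theta_2u|\le u^*\Theta_1u$. It follows that
$$\begin{pmatrix}\Theta_1&-\Theta_2\\\Theta_2&\Theta_1\end{pmatrix}\succeq0.\tag{12}$$
For $v=n_0^{-1/2}(1,\dots,1)$, the weight in (11) is the Fejér kernel. Since the symbol is continuous and vanishes at $0$, we get $v^T\Theta_1v\to0$ as $n_0\to\infty$.

*Step 3: realizing $\Theta$ as a mean step.* Let $(g_1,g_2)$ be a centered Gaussian vector with covariance (12). Let $\Xi$ have rows $g_1^T,g_2^T$, and put $\Gamma=L\Xi$. If $y^T\Theta_1y=1$, then $\zeta=\Xi y$ is standard Gaussian, and
$$\mathbb E[g_1\mid\zeta]=\zeta_1\Theta_1y-\zeta_2\Theta_2y,\qquad\mathbb E[g_2\mid\zeta]=\zeta_1\Theta_2y+\zeta_2\Theta_1y.$$
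Therefore
$$\mathbb E\,\Gamma^Td(\Omega,\Gamma y)=\mathbb E[\psi_1(\zeta)g_1+\psi_2(\zeta)g_2]=\Theta y.$$
By homogeneity this holds for all $y$. Also $\mathbb E\|\Gamma v\|^2=\|L\|_F^2\,v^T\Theta_1v\le10\,v^T\Theta_1v$.

The Lyapunov equation for $\Theta-\frac34I$ gives a matrix $Q\succ0$ with $y^TQ\Theta y\ge\frac34y^TQy$. On the unit sphere, $\Gamma^Td(\Omega,\Gamma y)$ is continuous in $y$ and has norm at most $\|\Gamma\|^2$. The uniform law of large numbers therefore provides $\Gamma_1,\dots,\Gamma_R$ such that $f(y)=\frac1R\sum_i\Gamma_i^Td(\Omega,\Gamma_iy)$ satisfies
$$y^TQf(y)\ge\tfrac12y^TQy\ \text{ for all }y,\qquad\frac1R\sum_i\|\Gamma_iv\|^2\le11\,v^T\Theta_1v.\tag{13}$$

*Step 4: the instance.* Take unknowns $(y,z)\in\mathbb R^{n_0}\times\mathbb R^2$, with $G=I$ and $B=\operatorname{diag}(I,\Omega)$. The actions are the two-row blocks $[\,\delta\Gamma_i\ \ I\,]$, where $\delta>0$ is small. The resets are the two coordinate rows of $z$, repeated equally often so that $p$ is as small as we wish. By (13), the $\Gamma_i$ have no common nonzero null vector, and
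$$0<\lambda\le11\,p\delta^2\,v^T\Theta_1v.$$

In the following estimates, $O(\cdot)$ may depend on $\sigma_0$, $Q$ and the $\Gamma_i$, but not on $p$ or $\delta$. Block $i$ has weight matrix $(\Omega^{-1}+\delta^2\Gamma_i\Gamma_i^T)^{-1}=\Omega+O(\delta^2)$ and row Gram matrix $I+O(\delta^2)$. Applied at $(y,0)$ with $\|y\|=1$, it thus changes $y$ by $-\delta^2\Gamma_i^Td(\Omega,\Gamma_iy)+O(\delta^4)$. Lemma 3(a,b) gives, for one cycle,
$$\mathbb EY=y-\delta^2f(y)+O(p\delta^2+\delta^4),\qquad\mathbb E\|Y-y\|^2=O(\delta^4).$$
For all small $p$ and $\delta$, (13) implies $\mathbb E\,Y^TQY\le(1-\delta^2/2)\,y^TQy$. Lemma 3(c), with $D$ the condition number of $Q$, then gives $\rho\ge p\delta^2/432$. Since $\rho_{\rm SP}\le4\lambda$,
$$\frac{\rho}{\rho_{\rm SP}}\ge\frac{c}{v^T\Theta_1v},$$
which tends to infinity with $n_0$. ∎
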